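# THE OPTIMAL COMPLEXITY OF SYMMETRIC REWEIGHTING METHODS FOR THE MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache [1] solved the monotone linear complementarity problem (LCP) by following a weighted path with Darvay's direction. We ask how much other weights, targets and directions can gain. We consider all methods that, in exact arithmetic, alternate between applying one arbitrary function to every coordinate and performing a round of linear algebra. A round may contain any number of Newton systems, leverage scores, and path derivatives up to order $k$. Index-dependent rules, coordinatewise random noise and entrywise functions of matrices are excluded.

Suppose the start is strictly feasible and its complementarity products have ratio at most $\sigma$. For large $n$ and $\log_2(2k)\le\sqrt n$, the worst-case number of rounds needed to multiply the gap by $\epsilon\le1/2$ is $\Theta(\min\{n,\sqrt n\ln(\sigma/\epsilon)\}/\log(2k))$. For a central start, one explicit linear program in each dimension is hard for all these methods.

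*Key words and phrases.* Linear complementarity problem, weighted path following, lower bound, leverage scores, higher-order methods.

## 1. Introduction

Target-following methods [9] replace the barrier parameter by a vector of weights. Darvay [5] added the freedom to transform the centering equations before applying Newton's method, and Achache [1] carried this approach over to the monotone LCP. One may also compute weights from leverage scores [12], or use higher derivatives of the path [14, 15]. For general monotone problems the standard iteration bound remains $O(\sqrt n\ln(1/\epsilon))$; see [13] for recent work. It is natural to ask whether some combination of these devices can do better.

The lower bounds known to us restrict the steps or the trajectory.

- Todd and Ye [20] obtained order $n^{1/3}$ for a class of long-step methods.
- Bertsimas and Luo [4] treated particular potential reduction methods.
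- Nesterov and Todd [18] obtained order $\sqrt n\ln(1/\epsilon)$ for short primal-dual steps.
- The examples in [6, 16] approach the exponent $1/2$ for methods that stay near the central path.
- The examples in [2, 3] force exponentially many steps in a neighborhood of a central path, using very large data.

Oracle bounds such as [7] concern matrix-vector products rather than Newton systems.

We place no restriction on neighborhoods, step lengths or feasibility of the iterates, and we count only rounds of linear algebra. Our restriction, made precise in Definition 2.1, is that all coordinates are treated alike and the matrix is used only through algebraic operations and diagonals. For this class we prove three results.

1. For every even $n$ there is an explicit skew-symmetric orthogonal matrix on which every method of the class converges slowly (Theorem 4.3). This holds even if its functions and parameters are tuned to that matrix.
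2. The optimal number of rounds has the order stated in the abstract (Theorem 5.5). In particular, $k$ derivatives of the path are worth $\Theta(\log 2k)$ Newton steps.
3. For $k=1$, a central start, $\epsilon\le1/2$ and $\ln(1/\epsilon)=o(\sqrt n)$, the algorithm of [1] with a larger update parameter is asymptotically within a factor two of optimal (Corollary 5.6).

Several ingredients are borrowed. Nested subspaces that a method can climb only slowly are familiar from first-order complexity [17]. Indistinguishable coordinates of linear programs appear in [8], and in connection with interior-point methods in [19]. We use the Helmert basis [11], and the classical re-expansion of a power series by a conformal map (see [21] on continuation along a strip). For $k=1$, the upper bound $O(\sqrt n\ln(\sigma/\epsilon))$ is the usual target-following bound; see [9].

Section 2 defines the class of methods. Section 3 constructs the hard problems, and Section 4 determines which search directions are available on them. Section 5 gives the matching algorithms and the complexity theorem. Section 6 concludes.

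**1.1. Notations.** Products, quotients, roots and inequalities of vectors are coordinatewise. The vector of ones is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{diag}(u)$ for the diagonal matrix with diagonal $u$, and $\operatorname{dg}(A)$ for the vector of diagonal entries of $A$. The integer $k\ge1$ is fixed, and
$$K=1+\lfloor\log_2k\rfloor .$$

## 2. The LCP problem and the class of methods

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, the LCP asks for
$$x\ge0,\qquad y=Mx+q\ge0,\qquad x^Ty=0. \tag{1}$$
We call $x$ feasible if it satisfies both inequalities, and we call $x^Ty$ its gap. The set of pairs with $x>0$ and $y=Mx+q>0$ is $\mathcal F^0$.

**Assumption 1.** A pair $(x^0,y^0)\in\mathcal F^0$ is given.

**Assumption 2.** $u^TMu\ge0$ for all $u\in\Re^n$.

Under these assumptions, for each $w>0$ there is a unique *weighted center*, that is, a pair in $\mathcal F^0$ with $xy=w^2$ [1, 10]. The centrality of the start is measured by $\sigma_c=\max(x^0y^0)/\min(x^0y^0)$.

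Newton's method for $\varphi(xy)=\varphi(w^2)$ gives
$$M\Delta x=\Delta y,\qquad y\Delta x+x\Delta y=\frac{\varphi(w^2)-\varphi(xy)}{\varphi'(xy)}. \tag{2}$$
So an iteration evaluates coordinatewise functions and then does linear algebra with $M$ and diagonal matrices. We allow both operations without limit.

For $\mathcal X\subset\Re^n$, let $[\mathcal X]$ be the space of vectors $v$ such that $v_i=v_j$ whenever $u_i=u_j$ for all $u\in\mathcal X$. These are the vectors with $v_i=\psi(u^1_i,\dots,u^s_i)$, where $u^1,\dots,u^s\in\mathcal X$ and $\psi$ is arbitrary.

**Definition 2.1.** Put $\mathcal S_0=[\{q,x^0,y^0\}]$. Given $\mathcal S_t$, let $\mathcal A_t$ be the real matrix algebra generated by $M$, $M^T$ and all $\operatorname{diag}(u)$ with $u\in\mathcal S_t$. Put $\mathcal P^1_t=\{Ae:A\in\mathcal A_t\}$ and, for $i\ge2$,
$$\mathcal P^i_t=\mathcal P_t^{i-1}+\operatorname{span}\{A(uv):A\in\mathcal A_t,\ u\in\mathcal P_t^j,\ v\in\mathcal P_t^{i-j},\ 1\le j<i\}.$$
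Finally, put
$$\mathcal S_{t+1}=\big[\,\mathcal P_t^k\cup\{\operatorname{dg}(A):A\in\mathcal A_t\}\,\big].$$
A *symmetric reweighting method of order $k$* is a procedure whose vectors after $t$ rounds belong to $\mathcal S_t$.

**Remark 2.2.** A round covers the following operations.

(a) By the Cayley–Hamilton theorem, $\mathcal A_t$ contains the inverses of its nonsingular elements. One round of order 1 therefore solves (2) for all $\varphi$ and all positive $x,y,w\in\mathcal S_t$ at once.

(b) For $D_1,D_2$ positive diagonal matrices in $\mathcal A_t$, put $H=(D_1^2+M^TD_2^2M)^{-1}$. The leverage scores of the scaled constraints are $\operatorname{dg}(D_1HD_1)$ and $\operatorname{dg}(D_2MHM^TD_2)$. They cost one round.

(c) Let $(x,y)\in\mathcal F^0$ and $x,y,\eta\in\mathcal S_t$. The Taylor coefficients of the path $x(s)y(s)=xy+s\eta$ satisfy $y^{(i)}=Mx^{(i)}$ and
$$yx^{(1)}+xy^{(1)}=\eta,\qquad yx^{(i)}+xy^{(i)}=-\sum_{0<j<i}x^{(j)}y^{(i-j)}\quad(i\ge2).$$
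Hence $x^{(i)},y^{(i)}\in\mathcal P_t^i$.

(d) Scalars are free and may depend on the whole problem. This covers line searches and exact optimization over the span of all earlier directions.

The definition does not cover rules that use the index of a coordinate, vectors with independent random entries, or general entrywise functions of a matrix. Some restriction of this kind is necessary: if the unit vectors were available, one round would read all of $M$.

Let $T(n,\sigma,\epsilon,k)$ be the least $t$ with the following property. For every problem of dimension $n$ satisfying Assumptions 1 and 2 with $\sigma_c\le\sigma$, the space $\mathcal S_t$ contains a feasible $x$ with $x^Ty\le\epsilon\,(x^0)^Ty^0$. Our aim is to determine $T$.

## 3. Construction of the worst-case problems

Let $n=2N+r$, with $N\ge2$ and $r\ge0$. For $1\le j\le N$ put
$$a_j=\frac{e_{2j-1}-e_{2j}}{\sqrt2},\qquad b_j=\frac{e_{2j-1}+e_{2j}}{\sqrt2},\qquad \gamma_j=\frac1{\sqrt{N-j+1}},$$
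together with $c_j=\sqrt{1-\gamma_j^2}$ and $p_j=\gamma_j(b_j+\dots+b_N)$. For $1\le j<N$ we have the first identity below, and we define $h_j$ by the second:
$$p_j=\gamma_jb_j+c_jp_{j+1},\qquad h_j=c_jb_j-\gamma_jp_{j+1}. \tag{3}$$
Put $h_0=p_1$. Since (3) is a plane orthogonal transformation, $h_0,\dots,h_m$ is an orthonormal basis of $\operatorname{span}\{b_1,\dots,b_m,p_{m+1}\}$ for each $m<N$.

Let $g$ be the unit vector with equal positive entries in the last $r$ coordinates and zeros elsewhere, with $g=0$ if $r=0$. For $\lambda\ge0$ and $f=h_0-a_1$, define
$$M=\sum_{j=1}^N\big(a_jh_{j-1}^T-h_{j-1}a_j^T\big)+\lambda\big(gf^T-fg^T\big). \tag{4}$$
For $\sigma\ge1$ put $\nu=\sqrt{2N}$, $R=\sqrt{\sigma r}$ and
$$x^0=y^0=\nu h_0+Rg,\qquad q=y^0-Mx^0 .$$
The first $2N$ entries of $x^0$ equal $1$, and the others equal $\sqrt\sigma$. Since $M$ is skew-symmetric, both assumptions hold and (1) is the self-dual linear program
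$$\min\{q^Tx:\ x\ge0,\ Mx+q\ge0\}.$$

We use two members of this family.

- **Problem A:** $r\in\{0,1\}$, $\lambda=0$, $\sigma=1$. The start is central. If $r=0$, then $M$ is orthogonal.
- **Problem B:** $r\ge2N$, $\lambda=R/(4\nu)$. Here $\sigma_c=\sigma$.

Let $C_m$ consist of the vectors that are constant on the coordinates $2m+1,\dots,2N$ and, separately, constant on the last $r$ coordinates. For $0\le m<N$ put
$$V_m=C_m+\Re a_{m+1}=\operatorname{span}\{a_1,\dots,a_{m+1},h_0,\dots,h_m,g\}.$$
Then $C_m\subset V_m\subset C_{m+1}$ and $MV_m\subset V_m$. In particular, $x^0,y^0,q\in V_0$.

For $0\le m\le N-2$ define
$$\rho_m=\prod_{j=1}^{m+1}\frac{1-\gamma_j}{1+\gamma_j}=\prod_{j=0}^{m}\frac{\sqrt{N-j}-1}{\sqrt{N-j}+1}.$$

The next lemma describes how nonnegativity propagates from one pair of coordinates to the next.

**Lemma 3.1.** *Let $x$ be feasible, and put $u=x+y$, $\pi=h_0^Tu$, $\beta=b_1^Tu$. For $0\le m\le N-2$,*
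$$2h_{m+1}^Tu\ \ge\ \rho_m^{1/2}(\pi+\beta)-\rho_m^{-1/2}(\pi-\beta). \tag{5}$$

*Proof.* Put $\pi_j=p_j^Tu$, $\beta_j=b_j^Tu$ and $\zeta_j=h_j^Tu$. Let $1\le j<N$. By (4) and $q\in V_0$,
$$a_{j+1}^Ty=h_j^Tx,\qquad h_j^Ty=-a_{j+1}^Tx .$$
The vectors $x$, $y$ and $b_{j+1}\pm a_{j+1}$ are nonnegative, so
$$\zeta_j=a_{j+1}^T(y-x)\le\beta_{j+1}. \tag{6}$$

From (3) we get $\pi_{j+1}=(\pi_j-\gamma_j\beta_j)/c_j$ and $\zeta_j=(\beta_j-\gamma_j\pi_j)/c_j$. With $\chi_j=\sqrt{(1-\gamma_j)/(1+\gamma_j)}$, this becomes
$$\pi_{j+1}+\zeta_j=\chi_j(\pi_j+\beta_j),\qquad \pi_{j+1}-\zeta_j=\chi_j^{-1}(\pi_j-\beta_j).$$
Induction with (6) now gives
$$\pi_{m+2}+\zeta_{m+1}\ge\rho_m^{1/2}(\pi+\beta),\qquad \pi_{m+2}-\zeta_{m+1}\le\rho_m^{-1/2}(\pi-\beta).$$
Subtracting the second inequality from the first proves (5). ■

**Proposition 3.2.** *Let $0\le m\le N-2$ and $x\in C_m$.*

1. *In Problem A, if $x$ is feasible, then $x^Ty\ge2N\rho_m$.*
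2. *In Problem A, $\|x-x^*\|\ge\sqrt{N\rho_m}$ for every solution $x^*$, whether or not $x$ is feasible.*
3. *In Problem B, if $x$ is feasible and $\rho_m\ge12/\sigma$, then $x^Ty\ge\frac34(x^0)^Ty^0$.*

*Proof.* First consider any feasible $x$, not necessarily in $C_m$. Put $z=a_1^T(x-y)$, so that $z\le\beta$, and put
$$\alpha=(\pi+z)/2,\qquad\alpha'=(\pi-z)/2 .$$
Let $\Delta x=x-x^0$ and $\Delta y=M\Delta x$. By (4),
$$h_0^T\Delta y=-a_1^T\Delta x-\lambda g^T\Delta x,\qquad a_1^T\Delta y=h_0^T\Delta x+\lambda g^T\Delta x,\qquad g^T\Delta y=\lambda f^T\Delta x .$$
Hence
$$\alpha=\nu-\lambda g^T\Delta x,\qquad \alpha'=\nu+f^T\Delta x. \tag{7}$$
Since $\Delta x^T\Delta y=0$, we also have
$$x^Ty=\nu^2+R^2+\nu(\alpha+\alpha'-2\nu)+R\,g^T(\Delta x+\Delta y). \tag{8}$$

In Problem A we may assume $r=0$, because the extra coordinate is decoupled from the others. Then $\alpha=\nu$ and $x^Ty=\nu\alpha'$. From (5) and $z\le\beta$,
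$$h_{m+1}^T(x+y)\ge\nu\sqrt{\rho_m}-\frac{x^Ty}{\nu\sqrt{\rho_m}}. \tag{9}$$
If $x\in C_m$, then $x+Mx+q\in V_m$, which is orthogonal to $h_{m+1}$. So (9) proves 1).

For 2), apply (9) to $x^*$. For every $x\in C_m$ it gives
$$h_{m+1}^T(I+M)(x^*-x)\ge\nu\sqrt{\rho_m}.$$
The claim follows because $(I+M)/\sqrt2$ is orthogonal.

In Problem B, let $x\in C_m$ be feasible. The left side of (5) vanishes and $\pi+\beta\ge0$, so
$$\alpha'\ge\frac{\pi-\beta}2\ge\rho_m\frac{\pi+\beta}2\ge\rho_m\max\{\alpha,0\}.$$
By (7), $g^T\Delta x=(\nu-\alpha)/\lambda$ and $g^T\Delta y=\lambda(\alpha'-\nu)$. Substitution in (8) yields
$$x^Ty=3\nu^2+\tfrac34R^2-3\nu\alpha+\Big(\nu+\frac{R^2}{4\nu}\Big)\alpha' .$$
Since $R^2\ge\sigma\nu^2$ and $\rho_m\ge12/\sigma$, the last term is at least $3\nu\max\{\alpha,0\}$. As $(x^0)^Ty^0=\nu^2+R^2$, this proves 3). ■

## 4. The available search directions and the lower bound

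In this section $M$ is given by (4). We show that a round moves a method only a short way along the spaces $C_m$.

**Lemma 4.1.** *Let $0\le m<N$, and let $A$ belong to the algebra generated by $M$, $M^T$ and all $\operatorname{diag}(u)$ with $u\in C_m$. Then $AV_m\subset V_m$ and $\operatorname{dg}(A)\in C_{m+1}$.*

*Proof.* We have an orthogonal decomposition $\Re^n=V_m\oplus W\oplus Z$, where
$$W=\operatorname{span}\{h_j,a_{j+1}:m<j<N\}$$
and $Z$ consists of the vectors with sum zero supported on the last $r$ coordinates.

The matrix $M=-M^T$ preserves all three spaces, with $M^2=-I$ on $W$ and $M=0$ on $Z$. Vectors in $W$ are supported on the coordinates $2m+1,\dots,2N$. Thus, for $u\in C_m$, the matrix $\operatorname{diag}(u)$ acts as a scalar on each of $W$ and $Z$. Being symmetric, it also preserves $V_m$.

Consequently $AV_m\subset V_m$, and there are scalars $s_1,s_2,s_3$ such that $A=s_1I+s_2M$ on $W$ and $A=s_3I$ on $Z$. Let $d\in C_0$ equal $s_1$ on the first $2N$ coordinates and $s_3$ on the others. Then
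$$B=A-s_2M-\operatorname{diag}(d)$$
vanishes on $W\oplus Z$ and preserves $V_m$. So $B=\sum_l(Bv^l)(v^l)^T$ for an orthonormal basis $(v^l)$ of $V_m$. Since $\operatorname{dg}(M)=0$,
$$\operatorname{dg}(A)=d+\sum_l(Bv^l)\,v^l .$$
All the vectors on the right lie in $C_{m+1}$, which is closed under products. ■

**Lemma 4.2.** *If $\mathcal S_t\subset C_m$ and $m+K\le N$, then $\mathcal S_{t+1}\subset C_{m+K}$.*

*Proof.* We show by induction that
$$\mathcal P_t^i\subset V_{m+\lfloor\log_2i\rfloor}\qquad(1\le i\le k).$$
The case $i=1$ follows from Lemma 4.1.

Let $i\ge2$ and $l=\lfloor\log_2i\rfloor$. Take $u\in\mathcal P_t^j$ and $v\in\mathcal P_t^{i-j}$, where we may assume $j\le i/2$. By induction, $u\in V_{m+l-1}\subset C_{m+l}$ and $v\in V_{m+l}$. For $A\in\mathcal A_t$, Lemma 4.1 with index $m+l$ gives
$$A(uv)=A\operatorname{diag}(u)\,v\in V_{m+l}.$$

Thus $\mathcal P_t^k\subset V_{m+K-1}\subset C_{m+K}$. Also $\operatorname{dg}(A)\in C_{m+1}$ for all $A\in\mathcal A_t$. Since $[C_{m+K}]=C_{m+K}$, the lemma follows. ■

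**Theorem 4.3.** *Let $m=1+tK\le N-2$, and let $x$ be any vector produced by a symmetric reweighting method of order $k$ in $t$ rounds. Then all conclusions of Proposition 3.2 hold for $x$. In particular, on Problem A with $n=2N$, every such feasible $x$ satisfies*
$$\frac{x^Ty}{(x^0)^Ty^0}\ \ge\ \prod_{j=0}^{tK+1}\frac{\sqrt{N-j}-1}{\sqrt{N-j}+1}.$$

*Proof.* Since $q,x^0,y^0\in V_0\subset C_1$, we have $\mathcal S_0\subset C_1$. Lemma 4.2 gives $\mathcal S_t\subset C_m$. ■

## 5. The matching algorithms and the complexity analysis

We return to an arbitrary problem satisfying Assumptions 1 and 2. For $(x,y)\in\mathcal F^0$ put $v=\sqrt{xy}$ and $d=\sqrt{x/y}$. As in [1, 5], proximity to a target $w>0$ is measured by
$$\delta(v,w)=\frac{\|w-v\|}{\min(w)}.$$
For $\varphi(s)=\sqrt s$, system (2) becomes
$$M\Delta x=\Delta y,\qquad \Delta x/d+d\,\Delta y=2(w-v). \tag{10}$$

The following lemma is due to Darvay and Achache. We include its short proof.

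**Lemma 5.1** [1, 5]. *If $\delta=\delta(v,w)<1$, the full step (10) gives $(x_+,y_+)\in\mathcal F^0$. The vector $v_+=\sqrt{x_+y_+}$ satisfies $v_+\le w$ and $\delta(v_+,w)\le1-\sqrt{1-\delta^2}$.*

*Proof.* Put $z=(\Delta x/d-d\,\Delta y)/2$. Then
$$\|z\|^2=\|w-v\|^2-\Delta x^T\Delta y\le\delta^2\min(w)^2 .$$
So $x_+=d(w+z)$ and $y_+=(w-z)/d$ are positive, and $v_+^2=w^2-z^2$. Finally,
$$\|w-v_+\|=\Big\|\frac{z^2}{w+v_+}\Big\|\le\frac{\delta^2\min(w)}{1+\sqrt{1-\delta^2}}=\big(1-\sqrt{1-\delta^2}\big)\min(w).\qquad ■$$

The inequality $v_+\le w$ permits a larger update parameter in the algorithm of [1].

**Proposition 5.2.** *Let $\sigma_c=1$, $w=\sqrt{x^0y^0}$ and $\theta=1/(\sqrt{2n}+2)$. Repeatedly replace $w$ by $(1-\theta)w$ and take the full step (10). Then the iterates stay in $\mathcal F^0$, and the gap is at most $\epsilon\,(x^0)^Ty^0$ after*
$$\big\lceil(\sqrt{n/2}+1)\ln(1/\epsilon)\big\rceil$$
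*steps.*

*Proof.* We maintain $v\le w$ and $\delta(v,w)\le1/2$. Since $w^T(w-v)\ge0$,
$$\delta(v,(1-\theta)w)^2\le\frac{1/4+n\theta^2}{(1-\theta)^2}=\frac{3/4-2\theta+2\theta^2}{(1-\theta)^2}\le\frac34 .$$
Here we used $2n\theta^2=(1-2\theta)^2$ and $\theta\le2/5$. Lemma 5.1 restores both invariants. After $t$ steps the gap is at most $\|w\|^2=(1-\theta)^{2t}(x^0)^Ty^0$. ■

Next we show that $k$ derivatives allow the target to move farther by a factor of order $K$.

**Lemma 5.3.** *There is an absolute constant $0<c\le1/200$ with the following property. Let $K\le\sqrt n$, and let $x,y,w,w_+\in\mathcal S_t$ be positive, with $(x,y)\in\mathcal F^0$, $\delta(v,w)\le1/2$ and*
$$\|w_+^2-w^2\|_\infty\le\frac{cK}{\sqrt n}\min(w^2).$$
*Then three rounds of order $k$ produce $(\hat x,\hat y)\in\mathcal F^0$ with $\delta(\sqrt{\hat x\hat y},w_+)\le1/2$.*

*Proof.* After two steps (10) we may assume $v\le w$ and $\delta(v,w)\le1/100$. Put $\eta=w_+^2-w^2$. We have $w_+\ge w/\sqrt2$ and $\|w_+-w\|\le cK\min(w)$, so
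$$\delta(v,w_+)\le\sqrt2\,(1/100+cK).$$
For any fixed $k_0$, this settles all $k<k_0$ if $c$ is small enough. We may therefore assume that $k$ exceeds a large absolute constant.

Put $\ell=\frac2\pi\ln(\sqrt k-1)$. Then $\ell\ge K/10$, and hence
$$\|\eta/\ell\|_\infty\le\frac{\min(v^2)}{16\sqrt n}.$$
For real $|s|\le\sqrt n$, the vector $\omega(s)=v^2+s\eta/\ell$ lies between $v^2/2$ and $3v^2/2$. Let $(x(s),y(s))$ be the weighted center with product $\omega(s)$.

*Step 1: analytic continuation.* For $\omega>0$ define on $\mathbb C^n$ the norm
$$|z|_\omega=\|\sqrt\omega\,z\|/\sqrt{\min(\omega)}.$$
It dominates $\|\cdot\|_\infty$, and so it is submultiplicative.

Fix a real $|s_0|\le\sqrt n$ and put $\omega=\omega(s_0)$. For $\xi\in\mathbb C^n$ let $\xi'=M(x(s_0)\xi)/y(s_0)$. Assumption 2 gives $\operatorname{Re}\sum_i\omega_i\bar\xi_i\xi_i'\ge0$, so
$$|\xi|_\omega^2+|\xi'|_\omega^2\le|\xi+\xi'|_\omega^2 .$$
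Thus $\xi$ and $\xi'$ are linear functions of $z=\xi+\xi'$. The pair $x(s_0)(e+\xi)$, $y(s_0)(e+\xi')$ has product $\omega(s)$ exactly when
$$z=\frac{(s-s_0)\eta}{\ell\,\omega}-\xi\xi'. \tag{11}$$

For complex $|s-s_0|\le1$, the first term on the right has norm at most $1/8$. The right side of (11) therefore maps the ball $|z|_\omega\le1/4$ into itself, with Lipschitz constant at most $1/2$. Its fixed point is a uniform limit of polynomials in $s$, hence holomorphic in the open disc. For real $s$ it gives a real positive pair, which must be the weighted center.

These local solutions agree on overlaps by the identity theorem. They extend $x(s),y(s)$ to the rectangle $|\operatorname{Re}s|<\sqrt n$, $|\operatorname{Im}s|<1$.

Write $|\cdot|$ for $|\cdot|_{v^2}$. It is at most $\sqrt3\,|\cdot|_\omega$, so $|\xi|,|\xi'|\le1/2$. We join $0$ to $s$ by at most $\lceil|\operatorname{Re}s|\rceil$ real steps and one vertical step, each of length at most one. Using $1+|uu'-e|\le(1+|u-e|)(1+|u'-e|)$, we obtain
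$$1+|x(s)/x-e|\le(3/2)^{|\operatorname{Re}s|+2}. \tag{12}$$
The same bound holds for $y(s)/y$.

*Step 2: re-expansion.* The function
$$\psi(\zeta)=\frac2\pi\ln\frac{1+\zeta}{1-\zeta}$$
maps the unit disc into the strip $|\operatorname{Im}s|<1$. Put $\zeta_1=1-2/\sqrt k$ and $\zeta_2=1-1/\sqrt k$. Then $\psi(\zeta_1)=\ell$. For $|\zeta|\le\zeta_2$ we have $|\operatorname{Re}\psi(\zeta)|\le\psi(\zeta_2)\le\ln k<\sqrt n$, so the right side of (12) is at most $3k$ there.

Let $\hat x,\hat y$ be the Taylor polynomials of degree $k$ of $x(\psi(\zeta))$ and $y(\psi(\zeta))$, evaluated at $\zeta_1$. Then $\hat y=M\hat x+q$. Since $\psi(0)=0$, these vectors are linear combinations of the Taylor coefficients of $x(s),y(s)$ of order at most $k$. By Remark 2.2(c), they cost one round.

Since $\zeta_1/\zeta_2\le1-1/\sqrt k$, Cauchy's estimate gives
$$\Big|\frac{\hat x-x(\ell)}x\Big|,\ \Big|\frac{\hat y-y(\ell)}y\Big|\ \le\ \varepsilon_k:=3k^{3/2}\exp(-\sqrt k).$$
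It follows that
$$\hat x\hat y=v^2+\eta+v^2E,\qquad |E|\le6k\varepsilon_k+\varepsilon_k^2 ,$$
and this bound tends to zero as $k\to\infty$.

For large $k$ we thus have $\hat x\hat y>0$. Also $x(\ell)/x+y(\ell)/y\ge\sqrt2\,e$, so $\hat x/x+\hat y/y>0$. Hence $\hat x,\hat y>0$. Finally, $w_+^2-\hat x\hat y=w^2-v^2-v^2E$. Using $v\le w\le\sqrt2\,w_+$, we get
$$\delta(\sqrt{\hat x\hat y},w_+)\le\frac{2\,\|(w_+^2-\hat x\hat y)/w\|}{\min(w)}\le2\Big(\frac2{100}+|E|\Big)\le\frac12 .\qquad ■$$

The last lemma gives a bound independent of the accuracy. It relies on free scalar computations, so it is not a bound on running time.

**Lemma 5.4.** $T(n,\sigma,\epsilon,k)\le1+n/K$.

*Proof.* Consider the $K$ inclusions
$$\mathcal S_t\subset\mathcal P_t^1\subset\mathcal P_t^2\subset\mathcal P_t^4\subset\dots\subset\mathcal P_t^{2^{K-1}},$$
all within $\mathcal S_{t+1}$. If they are all strict, then $\dim\mathcal S_{t+1}\ge\dim\mathcal S_t+K$. So one of them is an equality for some $t\le n/K$.

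This yields a subspace $U$ with $\mathcal S_0\subset U\subset\mathcal S_{t+1}$ that is closed under products and invariant under $M$. By polynomial interpolation, $U=[U]$. For positive $x,y\in U$, the nonsingular matrix $\operatorname{diag}(y)+\operatorname{diag}(x)M$ maps $U$ onto itself. Hence the steps (10) with targets $(1-\theta)^j\sqrt{x^0y^0}$ stay in $U$. By Lemma 5.1, for small fixed $\theta>0$ they remain feasible and their gaps tend to zero. ■

**Theorem 5.5.** *There are absolute positive constants $n_0,c',c''$ such that, for $n\ge n_0$, $\sigma\ge1$, $0<\epsilon\le1/2$ and $K\le\sqrt n$,*
$$c'\,\frac{\min\{n,\sqrt n\ln(\sigma/\epsilon)\}}{K}\ \le\ T(n,\sigma,\epsilon,k)\ \le\ c''\,\frac{\min\{n,\sqrt n\ln(\sigma/\epsilon)\}}{K}.$$
*The lower bound already holds for the linear programs of Section 3.*

*Proof.* For the upper bound put $\tau=cK/\sqrt n$, and start with the squared target $\omega=x^0y^0$. We move it using Lemma 5.3.

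First we repeatedly replace $\omega$ by $\max(\omega,\mu e)$, where
$$\mu=\min\{(1+\tau)\min(\omega),\ \max(\omega)\}.$$
After at most $\lceil\ln\sigma/\ln(1+\tau)\rceil$ moves, $\omega$ is a multiple of $e$ and $e^T\omega\le\sigma\,(x^0)^Ty^0$. Then we repeatedly replace $\omega$ by $(1-\tau)\omega$. Proximity at most $1/2$ implies $x^Ty\le\frac94e^T\omega$. So $O(\tau^{-1}\ln(\sigma/\epsilon))$ moves suffice in all. Together with Lemma 5.4, this proves the upper bound.

For the lower bound put $m=1+TK$. We use Problem A with $N=\lfloor n/2\rfloor$ and Problem B with $N=\lfloor n/4\rfloor$. If $m+1>N/2$ for either problem, then $TK=\Omega(n)$ and we are done.

Otherwise, $\gamma_j\le\sqrt{2/N}\le1/2$ for $j\le m+1$ and large $n$. Since $(1-\gamma)/(1+\gamma)\ge\exp(-3\gamma)$ on $[0,1/2]$,
$$\rho_m\ge\exp\big(-5(m+1)/\sqrt N\big).$$
By Theorem 4.3, success on Problem A requires $\rho_m\le\frac43\epsilon\le\sqrt\epsilon$, and success on Problem B requires $\rho_m<12/\sigma$. Therefore
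$$TK+2=\Omega\big(\sqrt n\,\max\{\ln(1/\epsilon),\ln(\sigma/12)\}\big)=\Omega\big(\sqrt n\ln(\sigma/\epsilon)\big),$$
where the last step uses $\epsilon\le1/2$. The term $2$ is absorbed for large $n$. ■

**Corollary 5.6.** *Let $n\to\infty$, with $\epsilon\le1/2$ and $\ln(1/\epsilon)=o(\sqrt n)$. Then*
$$(1-o(1))\sqrt{\frac n8}\,\ln\frac1\epsilon\ \le\ T(n,1,\epsilon,1)\ \le\ (1+o(1))\sqrt{\frac n2}\,\ln\frac1\epsilon .$$

*Proof.* The upper bound is Proposition 5.2. It shows that $m=T+1=o(N)$ in Problem A, so
$$\ln(1/\rho_m)=(2+o(1))\frac{T+2}{\sqrt N}.$$
Theorem 4.3 requires $(2N/n)\rho_m\le\epsilon$, which gives the lower bound. ■

## 6. Conclusion

We have determined the round complexity of symmetric reweighting methods for the monotone LCP. In the range of Theorem 5.5 it is
$$\Theta\left(\frac{\min\{n,\ \sqrt n\ln(\sigma/\epsilon)\}}{\log(2k)}\right).$$
No choice of weights, targets, transformation $\varphi$ or step lengths within Definition 2.1 improves this order. In the setting of Corollary 5.6, the full-step method of Darvay and Achache, with the parameter of Proposition 5.2, is asymptotically within a factor two of optimal. Closing that factor remains open, and the results make no claim about methods outside Definition 2.1.

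## References

[1] M. Achache (2004): A weighted-path-following method for the linear complementarity problem. *Studia Univ. Babeş-Bolyai, Informatica* **49**(1).

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig (2018): Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* **2**, 140–178.

[3] X. Allamigeon, S. Gaubert, and N. Vandame (2022): No self-concordant barrier interior point method is strongly polynomial. *Proc. STOC 2022*.

[4] D. Bertsimas and X. Luo (1997): On the worst case complexity of potential reduction algorithms for linear programming. *Mathematical Programming* **77**, 321–333.

[5] Zs. Darvay (2002): A weighted-path-following method for linear optimization. *Studia Univ. Babeş-Bolyai, Informatica* **47**, 3–12.

[6] A. Deza, E. Nematollahi, and T. Terlaky (2008): How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming* **113**, 1–14.

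[7] J. Diakonikolas and G. Kornowski (2026): Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

[8] M. Grohe, K. Kersting, M. Mladenov, and E. Selman (2014): Dimension reduction via colour refinement. *Proc. ESA 2014*.

[9] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial (1996): Primal-dual target-following algorithms for linear programming. *Annals of Operations Research* **62**, 197–231.

[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise (1991): *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* LNCS 538, Springer.

[11] H. O. Lancaster (1965): The Helmert matrices. *American Mathematical Monthly* **72**, 4–12.

[12] Y. T. Lee and A. Sidford (2019): Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033.

[13] H. Ma, L. A. Végh, and A. Vladu (2026): Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

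[14] S. Mehrotra (1992): On the implementation of a primal-dual interior point method. *SIAM J. Optimization* **2**, 575–601.

[15] R. D. C. Monteiro, I. Adler, and M. G. C. Resende (1990): A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Mathematics of Operations Research* **15**, 191–214.

[16] M. Mut and T. Terlaky (2014): A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University.

[17] Yu. Nesterov (2004): *Introductory Lectures on Convex Optimization.* Kluwer.

[18] Yu. Nesterov and M. J. Todd (2002): On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics* **2**, 333–361.

[19] C. Qian, D. Chételat, and C. Morris (2024): Exploring the power of graph neural networks in solving linear optimization problems. *Proc. AISTATS 2024*.

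[20] M. J. Todd and Y. Ye (1996): A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research* **62**, 233–252.

[21] L. N. Trefethen (2020): Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* **60**, 901–915.
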